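# Minimax estimation of time–dependent quantiles in a dynamic simulation model under a tail condition on shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the output $Y_t$, $t\in[0,1]$, of a possibly chaotic simulation consisting of $K$ deterministic steps on the $d$-dimensional torus. Its quantile curve is to be estimated in supremum norm from $n$ exact evaluations of the one-step maps at freely chosen states. The maps have smoothness $s\ge2$ and the curve has smoothness $p$. The input density and the output function are known and Lipschitz continuous, and the density of $Y_t$ is bounded above and below near the quantile. In place of hyperbolicity we assume that the shadowing condition number of a random trajectory has a polynomial tail of order $\nu>0$, on a scale polynomial in $K$. We construct an importance sampling estimate with error $n^{-p\gamma/(p+\gamma)}$, up to a power of $K\log n$, where

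$$\gamma=\frac12+\frac1d\min\Big\{\frac{s\nu}{2},\ \frac{s\nu}{1+\nu},\ s-1\Big\}.$$

No sequential randomized estimate achieves a larger exponent, provided that $d\ge3$ or $\nu\ge s-1$, that $K$ exceeds a multiple of $(\log n)^2$, and that the constants defining the class are large enough.

*AMS classification:* Primary 62G05; secondary 62C20, 65C05, 37C50.

*Key words and phrases:* Chaotic simulation, importance sampling, minimax rate of convergence, quantile estimation, shadowing.

## 1 Introduction

Let $X_t$, $t\in[0,1]$, be random variables with known densities $f(t,\cdot)$, and let $Y_t=m(t,X_t)$ be the outcome of a costly simulation. The parameter $t$ may, for instance, be the age of a technical system. Fix $\alpha\in(0,1)$ and write

$$G_t(y)=\mathbf P(Y_t\le y),\qquad q_t=\inf\{y:G_t(y)\ge\alpha\}.$$

We look for an estimate $\tilde q_t$ with small error $\sup_t|\tilde q_t-q_t|$.

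Heimrich, Kohler and Kristl (2020) studied this problem when $G_t$ is Hölder continuous in $t$ with exponent $p\le1$. They showed that local averaging of $n$ runs achieves the rate $(\log n/n)^{p/(2p+1)}$ of Stone (1982). They also showed that importance sampling is faster if a uniformly accurate surrogate of $m$ is available.

Many simulations, including the one in their application, compute $m$ by time stepping:

$$m(t,x)=\phi_t\big(F_{t,K}\circ\dots\circ F_{t,1}(x)\big).\tag{1}$$

If the dynamics is unstable, an error in one step can grow exponentially in $K$. Then even very accurate surrogates of the smooth maps $F_{t,k}$ fail to give a useful surrogate of $m$ after logarithmically many steps. We ask whether Stone's rate can still be beaten in this situation, and by exactly how much.

### 1.1 Main results

The answer depends on a condition number $1/\sigma$ attached to each trajectory. It measures, to first order, how far the whole trajectory must be moved to absorb small errors in the steps, when the initial state may be moved as well. It can stay bounded although neighboring trajectories separate exponentially. We assume

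$$\mathbf P(\sigma\le u)\le (CK^au)^\nu\qquad(u>0)$$

for some $\nu>0$. This allows critical points and trajectories that cannot be shadowed. We need no stationarity, mixing or invariant splitting.

Suppose that the one-step maps have smoothness $s\ge2$ and can be evaluated at arbitrary states, that $t\mapsto q_t$ has smoothness $p>0$, and that the Lipschitz and density conditions of Section 2 hold. Set

$$\kappa=\min\Big\{\frac\nu2,\frac{\nu}{1+\nu}\Big\},\qquad \gamma=\frac12+\frac{\min\{s\kappa,\,s-1\}}{d}.\tag{2}$$

Theorem 2 shows that $n$ evaluations of one-step maps suffice for the error $n^{-p\gamma/(p+\gamma)}$, up to a power of $K\log n$. Stone's exponent corresponds to $\gamma=1/2$, so it is improved for every $\nu>0$ as long as $K=n^{o(1)}$.

Theorem 3 shows that this exponent is optimal if $d\ge3$ or $\nu\ge s-1$, if $K$ exceeds a multiple of $(\log n)^2$, and if $a\ge2$ and $C$ is large enough. There are three regimes.

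| tail order | $d\cdot(\gamma-1/2)$ | what limits the accuracy |
|---|---|---|
| $0<\nu\le1$ | $s\nu/2$ | trajectories for which shadowing breaks down |
| $1\le\nu\le s-1$ | $s\nu/(1+\nu)$ | rare trajectories that are moved across the quantile |
| $\nu\ge s-1$ | $s-1$ | the error in the derivative of the surrogate |

In particular, a tail of order $s-1$ already gives the same exponent as a polynomial bound on the condition number. As $\nu\to0$, the optimal exponent falls to that of Stone, for every fixed $s$.

Both results are about the number of evaluations. Computations involving only surrogates are not counted.

### 1.2 Discussion of related results

Quantile estimates based on surrogates were studied by Cannamela, Garnier and Iooss (2008) and Enss et al. (2016). The idea of sampling where the surrogate is close to a pilot quantile is taken from Kohler et al. (2018) and Heimrich, Kohler and Kristl (2020). Bernard et al. (2021) and Gu and Rey (2024) found optimal deterministic rates for failure probabilities and quantiles of Lipschitz functions. The guarantees in this line of work depend on the regularity of $m$ itself, or on a surrogate of $m$.

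For integration of functions of smoothness $s$, the optimal randomized rate $n^{-1/2-s/d}$ is due to Bakhvalov (1959). Our lower bound uses his method of random signs. Heinrich and Sindambiwe (1999) treated integrals depending on a parameter.

Shadowing is classical for hyperbolic systems, see Bowen (1975). Its finite-time formulation through a right inverse of the linearized equations appears in Chow and Palmer (1992). Sauer, Grebogi and Yorke (1997) described power laws for shadowing in nonhyperbolic systems, which motivate our tail condition. Wang, Hu and Blonigan (2014) used least squares shadowing to compute sensitivities. Chandramoorthy and Wang (2021) showed that shadowing trajectories can have the wrong statistics, so some correction is needed.

Ruelle (1997) obtained the first-order response of the statistics of uniformly hyperbolic systems. Keane, Murray and Young (1998) bounded the error of deterministic approximations of invariant measures of expanding circle maps. Fang and Giles (2019, 2020) coupled chaotic diffusions by a change of measure, which requires noise. Weighting implicitly defined samples by a Jacobian is the principle of implicit sampling (Chorin and Tu (2009)), and the nearest point argument in Lemma 1 is in the spirit of Federer (1959).

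The contribution of this article is the exponent (2). Its proof rests on an exact decomposition of the output distribution according to the step at which shadowing breaks down, and on least favorable models for all three regimes.

### 1.3 Outline

Section 2 defines the model and the importance sampling estimate. Section 3 contains the minimax bounds. Section 4 verifies the tail condition in examples, and Section 5 contains the proofs.

## 2 Importance sampling in a dynamic simulation model

The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A simulation confined to a bounded part of $\mathbb R^d$ fits into this setting after rescaling and a smooth cut-off. We regard functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$, and maps of $\mathbb T^d$ as continuous maps $F:\mathbb R^d\to\mathbb R^d$ with $F(x+l)-F(x)\in\mathbb Z^d$ for $l\in\mathbb Z^d$. Integrals are over $\mathbb T^d$. Euclidean norms are denoted by $|\cdot|$ and operator norms by $\|\cdot\|$.

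A function is $(s,C)$-smooth if its derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $C$, and the derivative of order $\lceil s\rceil-1$ is Hölder continuous with constant $C$ and exponent $s+1-\lceil s\rceil$.

For the moment fix $t$ and drop it from the notation. For $1\le j\le K$ and $z=(z_0,\dots,z_j)\in\mathbb R^{d(j+1)}$ set

$$\Phi_j(z)=\big(z_k-F_k(z_{k-1})\big)_{k=1}^j,\qquad L_j(z)=D\Phi_j(z),\qquad \sigma_j(z)=\min_{|w|=1}|L_j(z)^Tw|.$$

The zeros of $\Phi_j$ are the trajectories $z(x)=(x,F_1(x),F_2(F_1(x)),\dots)$, which we always truncate to the required length. The matrix $L_j(z)$ is surjective, and $1/\sigma_j(z)$ is the norm of its least squares right inverse. Restoring the index $t$, we put $\sigma_t(x)=\sigma_K(z(x))$.

Fix $s\ge2$, $p>0$, $\nu>0$, $a\ge0$ and $C\ge1$. Let $\mathcal M_K$ be the class of all models (1) with the following properties.

**(A1)** All $F_{t,k}$ are $(s,C)$-smooth. All $f(t,\cdot)$ and $\phi_t$ are Lipschitz continuous on $\mathbb T^d$ with constant $C$, and $|\phi_t|\le C$.

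**(A2)** For every $t$, $G_t$ is absolutely continuous on $[q_t-1/C,q_t+1/C]$, with density between $1/C$ and $C$.

**(A3)** The function $t\mapsto q_t$ is $(p,C)$-smooth.

**(A4)** $\mathbf P(\sigma_t(X_t)\le u)\le(CK^au)^\nu$ for all $t$ and all $u>0$.

An *estimate based on $n$ evaluations* knows $f$, $\phi$, $K$ and the parameters of the class. It chooses at most $n$ triples $(t,k,x)$, sequentially and possibly at random, and observes the values $F_{t,k}(x)$. One run of the simulation costs $K$ evaluations.

Constants $c,c_1,c_2,\dots$ are positive and depend only on $\alpha,d,s,p,\nu,a,C$. The value of $c$ may change from line to line, and $\asymp$ means equality up to such constants.

We now construct an estimate for one fixed $t$. Let $\hat F_1,\dots,\hat F_K$ be known, twice continuously differentiable surrogates such that $\hat F_k-F_k$ is periodic and, everywhere,

$$|\hat F_k-F_k|\le\delta_0,\qquad \|D\hat F_k-DF_k\|\le\delta_1,\qquad \|D\hat F_k\|\le C,\quad\|D^2\hat F_k\|\le C,\tag{3}$$

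where $0<\delta_0\le1/2$. A difference quotient with step $\sqrt{\delta_0/C}$ shows that we may assume $\delta_1\le3\sqrt{C\delta_0}$. Objects defined from the surrogates carry a hat, and $\hat\sigma(x)=\hat\sigma_K(\hat z(x))$. Put

$$\varepsilon=\sqrt K\delta_0,\qquad u_0=200\,d\sqrt C\,K\delta_0^{\kappa/\nu},\qquad \beta=\frac{C\varepsilon}{u_0},\qquad \theta(u)=\frac{\delta_1}{u}+\frac{2C\varepsilon}{u^2}.$$

*Shadowing maps.* Let $D_j=\{x:\hat\sigma_j(\hat z(x))>u_0/2\}$ and $R_j=\hat L_j^T(\hat L_j\hat L_j^T)^{-1}$. By Lemma 1 below, for $x\in D_j$ the equation

$$\Phi_j\big(\hat z(x)+R_j(\hat z(x))\,w\big)=0\tag{4}$$

has exactly one solution with $|w|\le2\varepsilon$. Let $H_j(x)$ be the initial state of the resulting true trajectory.

*Weights.* Let $\chi(v)=\min\{1,\max\{0,v-1\}\}$. Set

$$\chi_j(x)=\chi\big(\hat\sigma_j(z(x))/u_0\big)\quad(j\le K),\qquad\chi_{K+1}=0,\qquad\pi_j=\chi_j-\chi_{j+1}.$$

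For $x\in D_j$ define

$$V_j(x)=\det DH_j(x)\cdot f(H_j(x))\cdot\pi_j(H_j(x)),\qquad y_j(x)=m(H_j(x)),$$

and let both be zero outside $D_j$. Given a sample size $N$, let $\tilde V_j\ge0$ and $\tilde y_j$ be the approximations with error at most $\beta/N$ provided by Lemma 3. Set

$$\tilde\Xi(x,y)=\sum_{j=1}^K\tilde V_j(x)\,\mathbb 1_{\{\tilde y_j(x)\le y\}}.$$

*Sampling density.* Let $\hat G$ be the distribution function of $\hat m(X)$ and let $\hat q$ be its $\alpha$-quantile. Put $\omega(x)=11dK\theta(\hat\sigma(x))$ if $\hat\sigma(x)\ge3u_0$, and $\omega(x)=2K$ otherwise. Define

$$e_0=\omega f+7K\beta,\qquad \rho=\int e_0,\qquad \eta=3C^2\rho,\qquad e=e_0+f\,\mathbb 1_{\{|\hat m-\hat q|\le\eta+2\beta\}},\qquad \bar e=\int e .$$

None of these quantities requires an evaluation of the true maps.

*The estimate.* Draw $Z_1,\dots,Z_N$ independently with density $e/\bar e$ and set

$$G^{(IS)}(y)=\hat G(y)+\frac{\bar e}{N}\sum_{i=1}^N\frac{\tilde\Xi(Z_i,y)-f(Z_i)\mathbb 1_{\{\hat m(Z_i)\le y\}}}{e(Z_i)}.\tag{5}$$

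Let $q^{(IS)}$ be the smallest minimizer of $|G^{(IS)}(y)-\alpha|$ on the grid $\{\hat q+l\eta/N: l=-N,\dots,N\}$.

**Theorem 1** *Assume that (A1), (A2), (A4) and (3) hold at a fixed $t$, and set*

$$\rho_*=K^{3+(a+1)\nu}\cdot\log(1/\delta_0)\cdot(\delta_1+\delta_0^\kappa).$$

*There are constants $c_1,c_2$ such that, if $\rho_*\le c_1$, then $q^{(IS)}$ needs at most $c_2NK^3\log(N/\delta_0)$ evaluations, and for all $\tau\in(0,1)$*

$$\mathbf P\left(|q^{(IS)}-q|>c_2\,\rho_*\sqrt{\frac{\log(6N/\tau)}{N}}\right)\le\tau .$$

**Remark 1.** Suppose that such surrogates are given for all $t$. Apply Theorem 1 on a time grid of mesh $1/W$ and interpolate. Up to powers of $K\log(n/\delta_0)$, the error is $(\delta_1+\delta_0^\kappa)\sqrt{W/n}+W^{-p}$, and the best admissible $W$ gives

$$(\delta_1+\delta_0^\kappa)^{2p/(2p+1)}\,n^{-p/(2p+1)}+n^{-p}.$$

The first term has the form of the importance sampling bound of Heimrich, Kohler and Kristl (2020). The error of a surrogate of $m$ is replaced by errors of single steps. The function $\hat m$ may differ from $m$ by an amount of order one.

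## 3 The minimax rate of convergence

In the next two theorems no surrogate is given in advance, and $\gamma$ is defined by (2).

**Theorem 2** *There are constants $c_3,c_4$ such that for all $n\ge3$ and $K\ge1$ some estimate $\tilde q$ based on $n$ evaluations satisfies*

$$\sup_{\mathcal M_K}\ \mathbf E\sup_{t\in[0,1]}|\tilde q_t-q_t|\le c_3\,(K\log n)^{c_4}\,n^{-p\gamma/(p+\gamma)}.$$

**Theorem 3** *Let $a\ge2$, and assume $d\ge3$ or $\nu\ge s-1$. There are constants $C_0,c_5,n_0>0$, depending only on $\alpha,d,s,p,\nu$, with the following property. If $C\ge C_0$, $n\ge n_0$ and $K\ge C_0(\log n)^2$, then every estimate $\tilde q$ based on $n$ evaluations satisfies*

$$\sup_{\mathcal M_K}\ \mathbf P\left(\sup_{t\in[0,1]}|\tilde q_t-q_t|\ge\frac{c_5}{\sqrt{\log n}}\,n^{-p\gamma/(p+\gamma)}\right)\ge\frac12 .$$

*For $\nu\ge1$ it suffices that $K\ge C_0\log n$. The bound also holds on the subclass where the density of $Y_t$ is bounded by $C$ on all of $\mathbb R$ and $t\mapsto G_t(y)$ is $(p,C)$-smooth for every $y$.*

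**Remark 2.** Under the assumptions of Theorem 3, the minimax risk is $n^{-p\gamma/(p+\gamma)+o(1)}$ whenever $K=n^{o(1)}$. It is determined up to logarithmic factors if $K$ is at most a power of $\log n$. The same proofs with a single time point give the exponent $\gamma$ for one quantile.

**Remark 3.** For $p\le1$, Hölder continuity of $t\mapsto G_t(y)$, uniformly in $y$, together with (A1) and (A2) implies (A3) with a larger constant. The exponent is therefore the same under the smoothness condition in time used by Heimrich, Kohler and Kristl (2020).

**Remark 4.** Theorem 3 leaves open the case where $d\le2$ and $\nu<s-1$. Its models use different maps in different steps, and $\mathcal M_K$ imposes no regularity on $t\mapsto F_{t,k}$. Smaller classes may allow faster rates. Our estimate uses the parameters of the class, and we do not study adaptation to them.

## 4 Application to examples

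The following criterion is convenient for checking (A4). Suppose that for every $l\le K$ and $r\in\mathbb R^d$ the recursion

$$\zeta_k=DF_k(z_{k-1})\,\zeta_{k-1}+\mathbb 1_{\{k=l\}}\,r\qquad(k=1,\dots,K)\tag{6}$$

has a solution with $\max_k|\zeta_k|\le\Gamma|r|$. By superposition and the Cauchy–Schwarz inequality, $L_K(z)\zeta=w$ then has a solution with $|\zeta|\le\sqrt{K(K+1)}\,\Gamma|w|$ for every $w$. Hence

$$\sigma_K(z)\ge\frac1{2K\Gamma}.\tag{7}$$

We call the solution of (6) that vanishes for $k<l$ the *forward solution*. A solution that vanishes for $k\ge l$ is a *backward solution*.

*Hyperbolic and neutral directions.* Suppose that along each trajectory there are splittings $\mathbb R^d=E_k^s\oplus E_k^u$ that are respected by the derivatives and have bounded projections. Suppose also that products of consecutive derivatives on $E^s$, and their inverses on $E^u$, have norm at most $cK^{a-1}$. Use the forward solution for the first component of $r$ and the backward solution for the second. This gives $\sigma\ge1/(cK^a)$, so (A4) holds for every $\nu$ if $C$ is large enough. Expanding, contracting and uniformly hyperbolic systems are covered, also with additional neutral directions.

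*A map with a critical point.* Consider $F(x)=4x(1-x)$ on $[0,1]$, rescaled into an arc of $\mathbb T$, with a bounded input density. If $x=\sin^2\vartheta$, then $z_k=\sin^2(2^k\vartheta)$ and $dz_k/d\vartheta=2^k\sin(2^{k+1}\vartheta)$. The backward solution gives $\Gamma\le1/\min_{l\le K}|\sin(2^{l+1}\vartheta)|$. Since $\vartheta\in[0,\pi/2]$ has a bounded density, a union bound yields $\mathbf P(\sigma\le u)\le cK^2u$. Thus (A4) holds with $\nu=1$ and $a=2$.

*Very long simulations.* Suppose that a simulation of arbitrary length forgets its initial state. More precisely, let its output distribution function differ by at most $C\exp(-K^b)$, for some $b>0$, from that of a restart $K$ steps before the end. Suppose that the restarted models satisfy (A1), (A2) and (A4), and that the target curve satisfies (A3). By (A2), the choice $K=\lceil(p\log n)^{1/b}\rceil$ changes the quantiles by $O(n^{-p})$. The proof of Theorem 2 then gives the rate $n^{-p\gamma/(p+\gamma)}$ up to logarithmic factors, whatever the total number of steps.

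## 5 Proofs

We use the inequality of Hoeffding (1963) in the following form. The mean of $N$ independent random variables with values in $[-B,B]$ differs from its expectation by more than $B\sqrt{2x/N}$ with probability at most $2e^{-x}$.

### 5.1 Preliminaries to the proof of Theorem 1

Throughout this subsection the assumptions of Theorem 1 hold. We take $c_1$ so small that $u_0\le1/3$.

By (A1) and (3), we have $|\Phi_j-\hat\Phi_j|\le\varepsilon$ and $\|L_j-\hat L_j\|\le\delta_1$, and both $L_j$ and $\hat L_j$ are $C$-Lipschitz. Consequently $\sigma_j$ and $\hat\sigma_j$ are $C$-Lipschitz and differ by at most $\delta_1$. They depend only on $z_0,\dots,z_{j-1}$. Since $L_{j+1}^T(w,0)=(L_j^Tw,0)$, they are nonincreasing in $j$. For $j=1$ they lie in $[1,1+C]$.

Put $r_0=4\varepsilon/u_0$. From $\kappa/\nu\le1/2$ and $\delta_1\le3\sqrt{C\delta_0}$ we obtain

$$22\,dK\,\theta(u_0/2)\le1,\qquad\text{and hence}\qquad \delta_1+Cr_0\le u_0/22.\tag{8}$$

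**Lemma 1** *The map $H_j:D_j\to\mathbb T^d$ is well defined, injective and continuously differentiable. With $\varsigma=\hat\sigma_j(\hat z(x))$, and with trajectories truncated after step $j$, we have:*

*(a) $|z(H_j(x))-\hat z(x)|\le2\varepsilon/\varsigma\le r_0$.*

*(b) $|\det DH_j(x)-1|\le11dK\theta(\varsigma)\le1/2$.*

*(c) $H_j(D_j)$ contains every $x'$ with $\hat\sigma_j(z(x'))>u_0$.*

**Proof.** We omit the index $j$ and work in $\mathbb R^d$. The construction satisfies $H(x+l)=H(x)+l$ for $l\in\mathbb Z^d$, so all assertions pass to the torus.

*Step 1: Existence.* Write $\hat z=\hat z(x)$, $\hat L=\hat L(\hat z)$ and $R=R(\hat z)$. Then $\hat LR=I$ and $\|R\|=1/\varsigma$. On the ball $|w|\le2\varepsilon$ consider

$$\mathcal T(w)=w-\Phi(\hat z+Rw).$$

Its derivative $(\hat L-L(\hat z+Rw))R$ has norm at most $\theta(\varsigma)\le1/22$, and $|\mathcal T(0)|\le\varepsilon$. So $\mathcal T$ has a unique fixed point $w(x)$, which lies in the interior of the ball. It is continuously differentiable by the implicit function theorem. The true trajectory $z'=\hat z+Rw$ satisfies (a).

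We also note a uniqueness property. Let $z',z''$ be true trajectories within distance $r_0$ of $\hat z$, with $z'-\hat z$ and $z''-\hat z$ in the range of $\hat L^T$. Since $\Phi(z')=\Phi(z'')$,

$$\varsigma|z'-z''|\le|\hat L(z'-z'')|\le(\delta_1+Cr_0)|z'-z''|.$$

By (8), $z'=z''$.

*Step 2: Injectivity.* Suppose that $x_1,x_2\in D$ lead to the same $z'$. Put $v_i=z'-\hat z(x_i)$ and $\zeta=\hat z(x_1)-\hat z(x_2)=v_2-v_1$. Let $\hat L_{(i)}$ and $R_{(i)}$ be the matrices at $\hat z(x_i)$. Taylor's formula for $\hat\Phi$ gives $|\hat L_{(i)}\zeta|\le C|\zeta|^2/2$. The vector $v_i$ lies in the range of the orthogonal projection $R_{(i)}\hat L_{(i)}$. Therefore

$$|\langle v_i,\zeta\rangle|\le r_0\,|R_{(i)}\hat L_{(i)}\zeta|\le\frac{Cr_0}{u_0}|\zeta|^2\le\frac{|\zeta|^2}{22}.$$

Since $|\zeta|^2=\langle v_2-v_1,\zeta\rangle$, it follows that $\zeta=0$.

*Step 3: Proof of (c).* Let $z'=z(x')$ with $\hat\sigma_j(z')>u_0$. The contraction argument of Step 1, applied to $w\mapsto w-\hat\Phi(z'+R(z')w)$, gives a surrogate trajectory within distance $r_0$ of $z'$. Let $\hat z(x)$ be a point of the closed manifold $\{\hat\Phi=0\}$ nearest to $z'$. Then $|z'-\hat z(x)|\le r_0$, and $z'-\hat z(x)$ lies in the normal space, which is the range of $\hat L(\hat z(x))^T$. Moreover $\hat\sigma_j(\hat z(x))>u_0-Cr_0>u_0/2$. The uniqueness property gives $H(x)=x'$.

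*Step 4: Proof of (b).* Let $P=I-R\hat L$. The derivative of $R(\cdot)$ in a direction $\zeta$ is

$$\partial_\zeta R=-R(\partial_\zeta\hat L)R+P(\partial_\zeta\hat L)^T(\hat L\hat L^T)^{-1}.$$

Hence the matrix $B$ defined by $B\zeta=(\partial_\zeta R)\,w(x)$ satisfies $\|B\|\le4C\varepsilon/\varsigma^2\le2\theta(\varsigma)$.

Let $U$ and $U'$ be the derivatives of $\hat z(x)$ and $z(H(x))$ with respect to $x$. Then $U'=U+BU+R\,Dw$. Since $PU=U$ and $PR=0$, column operations give

$$\det[U',R]=\det(I+BP)\,\det[U,R].$$

Let $\Pi z=z_0$ and $L'=L(z')$. The square matrices $\binom{\Pi}{\hat L}$ and $\binom{\Pi}{L'}$ are triangular with unit diagonal, and

$$\binom{\Pi}{\hat L}[U,R]=\begin{pmatrix}I&*\\0&I\end{pmatrix},\qquad \binom{\Pi}{L'}[U',R]=\begin{pmatrix}DH&*\\0&L'R\end{pmatrix}.$$

Consequently

$$\det DH=\frac{\det(I+BP)}{\det(L'R)}.\tag{9}$$

For a $k\times k$ matrix $E$ with $k\|E\|\le1$ we have

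$$|\det(I+E)-1|\le(1+\|E\|)^k-1\le2k\|E\|.\tag{10}$$

By Step 1, $\|L'R-I\|\le\theta(\varsigma)$. So the numerator in (9) differs from one by at most $8dK\theta(\varsigma)$, and the denominator by at most $2dK\theta(\varsigma)\le1/11$. This yields (b). □

The next lemma transfers the tail condition to the surrogate.

**Lemma 2** *For all $u\ge3u_0$ we have $\mathbf P(\hat\sigma(X)<u)\le cK^{1+a\nu}u^\nu$.*

**Proof.** We may assume $u\le1$. Then $\{\hat\sigma<u\}$ is the disjoint union of the sets

$$E_j=\{x:\hat\sigma_j(\hat z(x))\ge u>\hat\sigma_{j+1}(\hat z(x))\}\subset D_j,\qquad 1\le j<K.$$

Let $x\in E_j$. Since $\sigma_{j+1}$ depends only on the states up to step $j$, Lemma 1(a) and (8) give

$$\sigma_K(z(H_j(x)))\le\sigma_{j+1}(z(H_j(x)))\le u+\delta_1+Cr_0\le2u.$$

By Lemma 1(a) and (b), also $f(x)\le2f(H_j(x))\det DH_j(x)+2C\varepsilon/u$. Integrate over $E_j$, change variables, use (A4) and sum over $j$. This gives

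$$\mathbf P(\hat\sigma(X)<u)\le2K(2CK^au)^\nu+2C\varepsilon/u.$$

Finally $\varepsilon/u\le\sqrt Ku^\nu$, because $u^{1+\nu}\ge u_0^{1+\nu}\ge\delta_0$. □

**Lemma 3** *For every $x$, numbers $\tilde V_j(x)\ge0$ and $\tilde y_j(x)$ within $\beta/N$ of $V_j(x)$ and $y_j(x)$, $j=1,\dots,K$, can be computed from at most $cK^3\log(N/\delta_0)$ evaluations.*

**Proof.** Whether $x\in D_j$ is known from the surrogates, and so are $\hat z$, $R$, $P$ and the derivative of $R$. For $x\notin D_j$ we return zeros.

For $x\in D_j$, perform $\ell$ iterations of $\mathcal T$ starting at zero. This costs at most $K\ell$ evaluations. It gives $w$ up to an error $2^{-\ell}$, and $z'$ up to an error $2^{1-\ell}/u_0$. Difference quotients with step $2^{-\ell}$ at the approximate states cost at most $(d+1)K$ evaluations and give $L'$ up to an error $c2^{-\ell}/u_0$.

Thus both matrices in (9) are known up to $c2^{-\ell}/u_0^2$. Their inverses have norm at most $2$. By (10) we obtain $\det DH_j(x)$ up to $cK2^{-\ell}/u_0^2$, once this number is small. The factors $f(H_j(x))$ and $\pi_j(H_j(x))$ are known bounded functions of $(z'_0,\dots,z'_j)$ with Lipschitz constant at most $c/u_0$. We multiply the three approximate factors and take the positive part.

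One run of the simulation from the approximate initial state gives $y_j(x)$ up to $C^{K+1}2^{1-\ell}/u_0$.

Since $\beta\ge\delta_0$ and $u_0\ge\delta_0$, all errors are at most $\beta/N$ for $\ell=\lceil c(K+\log(N/\delta_0))\rceil$. Summing the costs over $j$ proves the lemma. □

### 5.2 Proof of Theorem 1

The bound on the number of evaluations follows from Lemma 3.

*Step 1: We have $\rho\le c\rho_*$.* Each of the two terms of $\theta(u)u^\nu$ is monotone in $u$. Evaluating them at the end points and using (8), we get

$$\theta(u)u^\nu\le c(\delta_1+\varepsilon+u_0^\nu)\qquad(u_0\le u\le1+C).$$

Split $\{\hat\sigma\ge3u_0\}$ into at most $c\log(1/\delta_0)$ sets of the form $\{u\le\hat\sigma<2u\}$. Lemma 2, applied to these sets and to $\{\hat\sigma<3u_0\}$, gives

$$\mathbf E\,\omega(X)\le cK^{2+a\nu}\log(1/\delta_0)\,(\delta_1+\varepsilon+u_0^\nu)\le c\rho_* .$$

Moreover $\beta\le c\delta_0^{1-\kappa/\nu}\le c\delta_0^\kappa$, because $\kappa\le\nu/(1+\nu)$. This proves the claim.

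We now take $c_1$ so small that $4\eta\le1/C$. Note that $\beta\le\rho/7\le\eta/21$.

*Step 2: An exact representation of the output distribution.* The functions $\chi_j$ decrease in $j$, and $\chi_1=1$. So the $\pi_j$ form a partition of unity. By Lemma 1(c), $\{\pi_j>0\}\subset H_j(D_j)$. A change of variables gives, for every Borel set $\mathcal B$,

$$\sum_{j=1}^K\int V_j\,\mathbb 1_{\{y_j\in\mathcal B\}}=\sum_{j=1}^K\int f\,\pi_j\,\mathbb 1_{\{m\in\mathcal B\}}=\mathbf P(Y\in\mathcal B).\tag{11}$$

Let $\Xi$ be defined like $\tilde\Xi$, but with the exact $V_j$ and $y_j$. Then $\int\Xi(x,y)\,dx=G(y)$. For $|y-q|\le3\eta$, (11) and (A2) also give

$$\Big|\int\tilde\Xi(x,y)\,dx-G(y)\Big|\le\frac{K\beta}{N}+\mathbf P\Big(|Y-y|\le\frac\beta N\Big)\le\frac{c\rho}{N}.\tag{12}$$

*Step 3: Pointwise bounds.* We show that for all $x$ and $y$

$$\Xi(x,y-\beta)-e_0(x)\le f(x)\mathbb 1_{\{\hat m(x)\le y\}}\le\Xi(x,y+\beta)+e_0(x),\tag{13}$$

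$$\big|\tilde\Xi(x,y)-f(x)\mathbb 1_{\{\hat m(x)\le y\}}\big|\le e_0(x)+f(x)\mathbb 1_{\{|\hat m(x)-y|\le2\beta\}}.\tag{14}$$

First let $\hat\sigma(x)<3u_0$. By Lemma 1, $V_j(x)\le\frac32(f(x)+4\beta)$. Hence $\Xi(x,\cdot)$, $\tilde\Xi(x,\cdot)$ and $f(x)$ all lie between $0$ and $2Kf(x)+7K\beta=e_0(x)$. Both inequalities follow.

Now let $\hat\sigma(x)\ge3u_0$. Then $x\in D_j$ for all $j$. By Lemma 1(a) and (8), we have $\hat\sigma_{j+1}(z(H_j(x)))\ge2u_0$ for $j<K$, and $\hat\sigma_K(z(H_K(x)))\ge2u_0$. So $V_j(x)=0$ for $j<K$, and $\pi_K(H_K(x))=1$. Lemma 1 then gives

$$|V_K(x)-f(x)|\le\omega(x)f(x)+\beta,\qquad |y_K(x)-\hat m(x)|\le\beta .$$

This implies (13). The approximation of Lemma 3 changes the weights by at most $K\beta$ in total, and changes $y_K$ by at most $\beta$. This implies (14).

*Step 4: The pilot estimate.* Integrating (13) and using (A2), we obtain

$$|\hat G(y)-G(y)|\le\rho+C\beta\le2C\rho\qquad(|y-q|\le3\eta).\tag{15}$$

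By (A2), $G(q)=\alpha$, $G(q+\eta)\ge\alpha+3C\rho$ and $G(q-\eta)\le\alpha-3C\rho$. Therefore $|\hat q-q|\le\eta$. Another application of (15) gives

$$\bar e\le\rho+\hat G(q+3\eta)-\hat G(q-3\eta)\le c\rho .$$

*Step 5: Conclusion.* For a grid point $y$, the fractions in the sum (5) lie in $[-1,1]$ by (14), and $\mathbf E\,G^{(IS)}(y)=\int\tilde\Xi(x,y)\,dx$. There are at most $3N$ grid points, all within $2\eta$ of $q$. By Hoeffding's inequality and (12), with probability at least $1-\tau$ all of them satisfy

$$|G^{(IS)}(y)-G(y)|\le\Delta:=c\rho\sqrt{\log(6N/\tau)/N}.$$

Some grid point lies within $\eta/N$ of $q$. On this event the definition of $q^{(IS)}$ therefore gives $|G(q^{(IS)})-\alpha|\le2\Delta+C\eta/N$. By (A2), $|q^{(IS)}-q|\le C(2\Delta+C\eta/N)$. Step 1 completes the proof. □

### 5.3 Proof of Theorem 2

*Step 1: Construction of surrogates.* Let $1/h$ be an integer and let $r=\lceil s\rceil-1$. Choose a smooth, compactly supported function $\psi_0$ with $\sum_{l\in\mathbb Z^d}\psi_0(x-l)=1$. For an $(s,C)$-smooth map $F$, let $P_l$ be its tensor product Lagrange interpolant at the nodes $h(l+\{0,\dots,r\}^d)$, and set

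$$\hat F(x)=\sum_l\psi_0(x/h-l)P_l(x).$$

The difference $\hat F-F$ is periodic, and $\hat F$ is determined by the $(1+1/h)^d$ grid values of $F$ in $[0,1]^d$.

Fix $x$ and let $T$ be the Taylor polynomial of $F$ at $x$ of degree $r$. The scheme is linear and reproduces $T$, and $|F-T|\le ch^s$ at all nodes that are used near $x$. Hence $\|D^i(\hat F-T)(x)\|\le ch^{s-i}$ for $i=0,1,2$. So (3) holds with $\delta_0=ch^s$ and $\delta_1=ch^{s-1}$, after enlarging $C$. This only enlarges the class.

*Step 2: Estimation on a time grid.* Divide $[0,1]$ into $W=\lceil n^{\gamma/(p+\gamma)}\rceil$ intervals of equal length, and choose $\lceil p\rceil$ equally spaced nodes in each. Every node receives a budget of $n_1\asymp n^{p/(p+\gamma)}$ evaluations. At each node we construct the $K$ surrogates and apply Theorem 1, with

$$h\asymp(K/n_1)^{1/d},\qquad N\asymp\frac{n_1}{K^3\log n},\qquad\tau=n^{-1-\gamma}.$$

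The constants are chosen so that the budget is respected. Then

$$\delta_1+\delta_0^\kappa\le ch^{\min\{s-1,s\kappa\}}\le c(K/n_1)^{\gamma-1/2}.$$

There is a constant $c_6>0$ such that $N\ge1$, $\delta_0\le1/2$ and $\rho_*\le c_1$ hold whenever $n$ is large and $K\le n^{c_6}$. In the remaining cases the estimate $\tilde q=0$ satisfies the assertion for large $c_3$ and $c_4$, because $|q_t|\le C$.

By Theorem 1, outside an event of probability at most $cn^{-\gamma}$, the errors at all nodes are at most $c(K\log n)^{c}n_1^{-\gamma}$.

*Step 3: Interpolation.* Truncate the estimates at the nodes to $[-C,C]$. On each interval, interpolate them by a polynomial of degree $\lceil p\rceil-1$. By (A3), the supremum error is at most a constant times the sum of $W^{-p}$ and the largest error at a node. It is bounded by a constant on the exceptional event. Since $W^{-p}\asymp n_1^{-\gamma}\asymp n^{-p\gamma/(p+\gamma)}$, the theorem follows. □

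### 5.4 Proof of Theorem 3

In this subsection constants depend only on $\alpha,d,s,p,\nu$, and the auxiliary notation of the estimate is no longer in use. The main task is to construct the following family of models for one time point.

**Lemma 4** *Assume $d\ge3$ or $\nu\ge s-1$. Let $h=2^{-j}$ with $j$ large, and let $K\ge cj^2$, or $K\ge cj$ if $\nu\ge1$. There are a density $f$, an output function $\phi$, numbers*

$$M\asymp h^{-d},\qquad A\asymp h^{d(\gamma-1/2)},\qquad b\in[A/c,1],$$

*and maps $F_1^{\lambda,\xi},\dots,F_K^{\lambda,\xi}$, indexed by $\lambda\in[0,1]$ and $\xi\in\{-1,1\}^M$, with the following properties.*

*(i) Conditions (A1) and (A4) hold with $C=c$ and $a=2$.*

*(ii) For every $z$ there is an index $i(z)$ such that all $F_k^{\lambda,\xi}(z)$ depend on $\xi$ only through $\xi_{i(z)}$.*

*(iii) The output has a density that is at most $c$ on $\mathbb R$ and at least $1/c$ on $[-1/c,1/c]$. Its distribution function is*

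$$G^0(y)+\lambda Ah^d\,\Theta(y)\sum_{i=1}^M\xi_i,\tag{16}$$

*where $G^0$ and $\Theta$ do not depend on $(\lambda,\xi)$, and $|\Theta|\le1$. For $|y|\le b/c$ we have $G^0(y)=\alpha+g_0y$ and $\Theta(y)=\omega_0$, with numbers $g_0\asymp1$ and $\omega_0\asymp1$.*

**Proof.** *Step 1: A perturbation with exactly linear effect.* Fix $\epsilon>0$ with $[\alpha/2-3\epsilon,\alpha/2+3\epsilon]\subset(0,1/2)$. Let $\Omega$ be a smooth $1$-periodic function with support in $(0,1/2)+\mathbb Z$ and $|\Omega'|\le1/2$, which equals a constant $\omega_0>0$ on $[\alpha/2-2\epsilon,\alpha/2+2\epsilon]$.

For $|\mu|\le1$ let $T_\mu$ be the inverse of $r\mapsto r+\mu\Omega(r)$, and put $\Delta(\mu,r)=T_\mu(r)-r$. The function $\Delta$ is smooth and $1$-periodic in $r$. It vanishes if $\mu=0$ or if $r$ is close to an integer.

Set $\Lambda(r)=\operatorname{dist}(r,\mathbb Z)-\alpha/2$. Let $U$ be uniform on $[0,1]$ and let $|e|\le\epsilon$. For $-\alpha/2\le y\le(1-\alpha)/2$, measuring the preimage of an arc under $T_\mu$ gives

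$$\mathbf P\big(\Lambda(T_\mu(U)+e)\le y\big)=\alpha+2y+\mu\,\Theta_e(y),\tag{17}$$

where

$$\Theta_e(y)=\Omega(y+\alpha/2-e)-\Omega(-y-\alpha/2-e).$$

We extend $\Theta_e$ by zero. Then $|\Theta_e|\le1$, and $\Theta_e=\omega_0$ on $[-\epsilon,\epsilon]$. The density in (17) lies between $1$ and $3$.

Let $\psi$ be a smooth $1$-periodic function with values in $[0,1]$, which vanishes near the integers and equals one on $[1/8,7/8]$. Put $\bar\psi=\int_0^1\psi$. For a vector $v$ write $\Psi(v)=\prod_l\psi(v_l/h)$.

A *cell* is a cube of the grid of mesh $h$. A *doubling* is a step that multiplies one coordinate by two. In each step, coordinates that are not mentioned stay unchanged. Every list of steps below is completed to length $K$ by identity maps.

*Step 2: The case $\nu\ge s-1$.* Write the state as $(x,v)\in\mathbb T\times\mathbb T^{d-1}$. Let $f=1$ and $\phi=\Lambda(x)$, and number all $M=h^{-d}$ cells. On cell $i$ the first step is

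$$x\mapsto x+h\,\Delta\big(\mu,x/h\big),\qquad \mu=\lambda h^{s-1}\xi_i\Psi(v).$$

It is followed by $j$ doublings of $x$.

The perturbation in the first step vanishes near the boundaries of the cells. It equals $h^s$ times a function of $(x,v)/h$ with bounded derivatives of every order. So (A1) and (ii) hold.

The output is $\Lambda(T_\mu(x/h))$. Given the cell and $v$, the variable $x/h$ is uniform modulo one. Hence (17) gives (iii) with $A=\bar\psi^{\,d-1}h^{s-1}$ and $b=1$. Here $d(\gamma-1/2)=s-1$, as required.

In (6) take the forward solution for $v$ and then backward solutions for $x$. The derivative of the new $x$ with respect to the old $x$ is at least $2/3$ in the first step and at least one afterwards. So $\Gamma\le c$, and (7) gives (A4).

*Step 3: The case $\nu<s-1$, $d\ge3$. Construction.* The idea is to compress a small part of the mass onto a hypersurface that winds through a fixed fraction of all cells. A perturbation of size $h^s$ in each cell then changes the position of this mass relative to the hypersurface, and later steps magnify the change.

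Let $\delta=2^{-\lceil sj\rceil}$, and let $b$ be the smallest power of two with $b\ge\delta^\kappa$. Here $\kappa<1-1/s$. Therefore $b\ge\delta/h$, $b\le1/2$ for large $j$, and $b\asymp h^{s\kappa}=h^{d(\gamma-1/2)}$.

Write the state as $(x,w,v)\in\mathbb T\times\mathbb T\times\mathbb T^{d-2}$. Let $f_1$ be a Lipschitz density that depends only on $v_1$, is supported in the slab $\{0\le v_1\le1/2\}$, and equals a constant $c_f>0$ for $v_1\in[1/8,3/8]$. Let $f_0$ be a Lipschitz density supported in the cube $Q=[11/16,13/16]^d$, whose $x$-marginal is constant and positive near its $\alpha$-quantile $x_\alpha$. Put

$$f=bf_1+(1-b)f_0 .$$

Starting from $(x_0,w_0,v)$, we apply the following steps.

1. *Compression.* We replace $x_0$ by $\delta e(x_0)$, where $|e|\le\epsilon$.

   If $\nu\ge1$, we use the single step $x\mapsto0$.

   If $\nu<1$, put $a_l=2^{-l-3}$ and begin with $x\mapsto a_0\cos(2\pi x)$. Suppose that the current value is $a_l\cos(2\pi2^lx_0)$. Apply a smooth periodic map that equals $2x^2-a_l^2$ on $[-1/8,1/8]$. The result is $a_l^2\cos(2\pi2^{l+1}x_0)$. Stop if $a_l^2\le\epsilon\delta$. Otherwise $l+2$ doublings lead to $a_{l+1}\cos(2\pi2^{l+1}x_0)$, and we repeat. This takes $O(j^2)$ steps, and the maps can be chosen with uniformly bounded derivatives.

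2. *Winding.* Apply $x\mapsto x+w$ and then $j$ doublings of $w$. Now $(x,w)=(w_0+\delta e,\ w_0/h)$.

3. *Perturbation.* Number the $M=h^{-d}/8$ cells in $\{1/4\le w\le3/4,\ 1/8\le v_1\le3/8\}$. On cell $i$ apply
$$x\mapsto x+\delta\,\psi(x/h)\,\Delta(\mu,w/h),\qquad\mu=\lambda\xi_i\Psi(v).$$
Elsewhere do nothing and put $\mu=0$.

4. *Magnification.* Apply $j$ doublings of $x$, then $x\mapsto x-w$, then $\log_2(bh/\delta)$ doublings of $x$, and finally $j$ doublings of $w$.

The output function is $\phi=b\,\Lambda(w+x/b)$. It is periodic because $1/b$ is an integer, and its Lipschitz constant is at most $2$.

Finally we modify all maps and $\phi$ inside $(5/8,7/8)^d$, using a fixed smooth cut-off function. Near $Q$ every map becomes the identity and $\phi$ becomes $x-x_\alpha$. Trajectories in the slab are not affected, since $v$ never changes. As in Step 2, (A1) and (ii) hold.

*Step 4: The output distribution.* Consider a trajectory in the slab at the time of the perturbation. If $w\in[1/4,3/4]$ modulo one, then $x/h=w+\delta e/h$ lies in $(1/8,7/8)$ modulo one. Hence $\psi(x/h)=1$, $\psi'(x/h)=0$ and $\lfloor x/h\rfloor=\lfloor w_0/h\rfloor$.

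Up to null sets, the trajectory therefore visits cell $i$ exactly if $w_0$ lies in a certain interval of the grid of mesh $h^2$, and $v$ lies in a certain cube of side $h$. Under $f_1$ this event has probability $c_fh^d$, and $v$ is uniform in the cube given this event.

Let $U$ be the fractional part of $w_0/h^2$. After the magnification we have $x=b\,(e+\Delta(\mu,U))$ and $w=U$ modulo one. So the output is

$$b\,\Lambda\big(T_\mu(U)+e(x_0)\big).$$

Given $x_0$, $v$ and $\lfloor w_0/h^2\rfloor$, the variable $U$ is uniform, and $\mu$ and $e$ are fixed. Moreover $x_0$ is uniform and independent of $(w_0,v)$. Thus (17) gives (16) with

$$A=b\,c_f\,\bar\psi^{\,d-2},\qquad\Theta(y)=\int_0^1\Theta_{e(x_0)}(y/b)\,dx_0 .$$

The slab has mass $b$ and its output is scaled by $b$, so it contributes at most $3$ to the density. The cube $Q$ contributes a bounded density that is constant and of order one near zero. For $\lambda=0$ both parts have $\alpha$-quantile zero. This proves (iii).

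*Step 5: The tail condition.* For trajectories in $Q$, (7) gives $\sigma\ge1/(2K)$.

For trajectories in the slab, solve (6) forward for $v$ and backward for $w$. These components are bounded by $|r|$. What remains is a scalar recursion for $x$, with forcing terms of size at most $c|r|$ in at most four steps: step $l$, the two steps $x\mapsto x\pm w$, and the perturbation. After the compression all multipliers of this recursion equal one or two, and their product is $b/\delta$.

If $\nu\ge1$, forward solutions give $\Gamma\le cb/\delta$. Since $b\le2\delta^{\nu/(1+\nu)}$, we obtain

$$\mathbf P(\sigma\le u)\le\mathbb 1_{\{2Ku\ge1\}}+b\,\mathbb 1_{\{cKub/\delta\ge1\}}\le(cKu)^\nu .$$

If $\nu<1$, we use backward solutions. Let $d_k$ be the derivative with respect to $x_0$ of the $x$-coordinate after $k$ steps. The backward solution for a unit forcing in step $l$ is $-d_k/d_l$ for $k<l$.

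During the compression, the $x$-coordinate is a cosine. The product of its amplitude and frequency lies between $a_*/4$ and $1/8$, where $a_*\ge\sqrt{\epsilon\delta}/2$ is the last amplitude that is squared. In this phase we therefore have

$$\frac{\sqrt\delta}{c}\,\underline s(x_0)\le|d_k|\le1,\qquad\text{where}\quad\underline s(x_0)=\min_{0\le l\le K}|\sin(2\pi2^lx_0)| .$$

Afterwards $|d_k|$ is nondecreasing. Consequently $\Gamma\le c/(\sqrt\delta\,\underline s(x_0))$.

For uniform $x_0$, a union bound gives $\mathbf P(\underline s(x_0)\le u)\le\min\{1,2Ku\}\le(2Ku)^\nu$. Since $b\le2\delta^{\nu/2}$, we conclude that

$$\mathbf P(\sigma\le u)\le\mathbb 1_{\{2Ku\ge1\}}+b\,\big(cK^2u/\sqrt\delta\big)^\nu\le(cK^2u)^\nu .$$

This proves (i). □

**Proof of Theorem 3.** *Step 1: A random model.* Let $W=\lceil n^{\gamma/(p+\gamma)}\rceil$. Apply Lemma 4 with the smallest $j$ for which $M\ge2n/W$. Then $j\asymp\log n$, so the condition on $K$ holds if $C_0$ is large. Moreover

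$$Ah^d\sqrt M\asymp h^{d\gamma}\asymp W^{-p}\asymp n^{-p\gamma/(p+\gamma)}.\tag{18}$$

Let $\varphi$ be a smooth function with support in $(0,1)$, $0\le\varphi\le1$ and $\varphi(1/2)=1$. Let $\xi^{(0)},\dots,\xi^{(W-1)}$ be independent and uniform on $\{-1,1\}^M$. For $t$ in the interval $[l/W,(l+1)/W)$, the last one taken closed, we use the model of Lemma 4 with signs $\xi^{(l)}$ and

$$\lambda(t)=\varphi(Wt-l)/\sqrt{\log n}.$$

The functions $f$ and $\phi$ do not depend on the signs.

*Step 2: The model belongs to the class with high probability.* Put $S_l=\sum_i\xi_i^{(l)}$. Let $\mathcal E$ be the event that $|S_l|\le2\sqrt{M\log n}$ for all $l$. By Hoeffding's inequality, $\mathbf P(\mathcal E)\ge1-2W/n^2\ge3/4$ for large $n$.

On $\mathcal E$, (18) shows that the second term in (16) is $\varphi(Wt-l)$ times a coefficient of size at most $cW^{-p}$. So $t\mapsto G_t(y)$ is $(p,c)$-smooth for every $y$. Since $W^{-p}\asymp Ah^{d/2}=o(b)$, part (iii) of Lemma 4 gives

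$$q_t=-\frac{\omega_0Ah^d}{g_0\sqrt{\log n}}\;S_l\;\varphi(Wt-l)\tag{19}$$

for large $n$. This curve is also $(p,c)$-smooth. It tends to zero uniformly, so (A2) follows from (iii). For $C\ge C_0$ the model therefore belongs, on $\mathcal E$, to the subclass of $\mathcal M_K$ described in the theorem.

*Step 3: Every estimate misses one of the sums.* By part (ii) of Lemma 4, the result of an evaluation is determined by one sign, whose index is determined by the chosen point. We may reveal this sign to the estimate. Condition on the internal randomness of the estimate and on all revealed indices and signs. Then the estimate is fixed, and the unrevealed signs are still independent and uniform.

For some $l$, at most $n/W\le M/2$ signs of $\xi^{(l)}$ have been revealed. Take the first such $l$. A sum of $M'\ge M/2$ independent signs takes values in a lattice of spacing two, each with probability at most $1/\sqrt{M'}$. So the conditional probability that $S_l$ lies in any given interval of length $\sqrt M/4$ is at most

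$$(\sqrt M/8+1)\sqrt{2/M}\le1/4$$

for large $n$. Thus, with probability at least $3/4$, the estimate at $t=(l+1/2)/W$ differs from the right-hand side of (19) by at least

$$\frac{\omega_0Ah^d\sqrt M}{8g_0\sqrt{\log n}}\ge\frac{c_5}{\sqrt{\log n}}\,n^{-p\gamma/(p+\gamma)}.$$

With probability at least $1/2$ this happens together with $\mathcal E$. Averaging over the signs, we find one choice of signs in $\mathcal E$ for which the estimate makes an error of this size with probability at least $1/2$. □
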